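\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\allowdisplaybreaks

\title{No data-driven variable selection is admissible for every focus,\\ with application to spatial lag models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Focused information criteria rest on the premise that covariates should be chosen according to the quantity being estimated. Under overall prediction loss, however, Kempthorne proved that no selection rule dominates another. We show that a focus changes this, in the Gaussian limit experiment of the spatial lag model. For any design with at least five covariates, a selection rule is admissible for all linear predictors if and only if it always returns the same submodel. For every other rule there is an open set of foci at which another selection rule has strictly smaller risk at every parameter value. For a given weighting of the sites we obtain an exact dichotomy. If a certain product of two matrices is diagonal, all selection rules are admissible. Otherwise both the AIC and the spatial average FIC can be improved everywhere, whatever their penalty constant. Finally, for $p$ orthogonal covariates contributing equally to the focus, an explicit selection rule improves on the AIC everywhere and lowers its maximum risk from order $p$ to $O(\log p)$. None of the improvements uses shrinkage or model averaging.
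\end{abstract}

\section{Introduction}

A spatial regression is often fitted in order to learn about one part of the map, such as a hotspot or a cluster of tracts. The covariates needed there may differ from those that give the best overall fit. \citet{pkm} address this for the spatial lag model (SLM) by adapting the focused information criterion (FIC) of \citet{ch03} and its weighted version \citep{ch08}. Their spatial average FIC (sAFIC) ranks submodels by an estimate of the risk over a weighted set of sites. On the Boston housing data it selects different covariates for different clusters.

These criteria estimate the risk of each \emph{fixed} submodel. The user incurs the risk of the whole procedure, selection included. The best fixed submodel clearly depends on the focus, but a data-driven rule such as the AIC already adapts to the unknown coefficients. The case for focusing therefore depends on a further question: does a rule lose anything by ignoring the focus? The risk functions of the FIC and the AIC typically cross, and the recent review of \citet{ch26} reports no clear winner among selection and averaging schemes.

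The closest theoretical result suggests that crossing is unavoidable. \citet{kemp} proved that, under squared prediction error in the normal linear model, \emph{every} variable selection rule is admissible among selection rules; see also \citet{stone}. Selection can be improved by leaving this class, as in the shrinkage of pretest estimators by \citet{smr}, but that does not tell us which submodel to choose. The results of \citet{yang} and \citet{lp} concern the maximum risk of consistent selectors and do not give domination. To our knowledge, Kempthorne's question has not been settled for focused losses.

Our objective is to answer it. Theorem \ref{Th:1} shows that, with five or more covariates, every rule that looks at the data is inadmissible for an open set of foci. Thus selection has to depend on its purpose, and no better general-purpose criterion can remove this need. Theorem \ref{Th:2} finds exactly the weightings of the sites for which Kempthorne's conclusion survives. For all others the AIC is inadmissible, and so is the sAFIC itself. Theorem \ref{Th:3} shows that the improvement can be by an unbounded factor.

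The proofs start from classical ideas: approximation of admissible rules by Bayes rules \citep{stein,farrell}, analyticity of limits of posterior means \citep{sacks,brown}, and monotonicity along lines \citep{kr,mt}, which \citet{cs} applied to multiple testing. The new work lies in confronting these constraints with the geometry of the $2^p$ submodel fits.

Section \ref{sec2} sets up the decision problem. Sections \ref{sec3}, \ref{sec4} and \ref{sec5} present the three theorems, and Section \ref{sec6} discusses their limits. Assumptions and proofs are collected in the appendices.

\section{Selection rules and their limiting risk}\label{sec2}

\subsection{Model and focus}
We work with the Gaussian SLM
\begin{equation}
Y=\rho WY+X\beta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I_n),
\end{equation}
where $X$ has $p$ columns and rows $x_i^\top$. A submodel $S\subseteq F=\{1,\dots,p\}$ sets $\beta_j=0$ for $j\notin S$ and is fitted by maximum likelihood. As in \citet{pkm}, the focus at site $i$ is the linear predictor $\mu_i=\rho(WY)_i+x_i^\top\beta$. Given site weights $\psi_i\ge0$ summing to one, the loss of $S$ is
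\[
L_n(S)=n\sum_{i=1}^n\psi_i(\hat\mu_{i,S}-\mu_i)^2 .
\]

\subsection{Local misspecification and the limit experiment}
Let $\beta=n^{-1/2}\delta$ and define
\[
Q^{-1}=\lim\frac{X^\top X}{n\sigma^2},\qquad K=\lim\sum_i\psi_ix_ix_i^\top,\qquad
G_S=\Pi_S^\top(\Pi_SQ^{-1}\Pi_S^\top)^{-1}\Pi_SQ^{-1},
\]
where $\Pi_S$ extracts the coordinates in $S$ and $G_\emptyset=0$. A single site with covariate level $x$ gives $K=xx^\top$. The statistic $D_n=n^{1/2}\hat\beta_F$ converges in law to $D\sim N_p(\delta,Q)$, and submodel $S$ estimates $\delta$ by $G_SD$.

A \emph{selection rule} is a family $\xi=(\xi_S)$ of measurable functions $\xi_S(D)\ge0$ with sum one. It picks one submodel, $S$ with probability $\xi_S(D)$, and reports the unmodified fit of that submodel. Writing $\|v\|_K^2=v^\top Kv$, its risk is
\begin{equation}\label{risk}
\risk(\delta,\xi)=\E_\delta\sum_S\xi_S(D)\,\|G_SD-\delta\|_K^2 .
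\end{equation}
We call $\xi$ \emph{admissible} if no selection rule has risk at most that of $\xi$ for all $\delta$ and smaller for some $\delta$. We say that $\xi$ is \emph{beaten} if some selection rule $\xi'$ satisfies
\[
\risk(\delta,\xi')<\risk(\delta,\xi)\qquad\text{for every }\delta\in\R^p .
\]

The next statement is a version of the limit theory of \citet{hc03}. It links \eqref{risk} to the SLM and shows that randomization is not needed to implement a rule.

\begin{proposition}\label{Pr:1}
Under the assumptions of Appendix \ref{App:A}, for every selection rule $\xi$ there are non-randomized selectors $\hat S_n=s_n(D_n)$ such that, for every $\delta$,
\begin{equation}\label{transfer}
\lim_{M\to\infty}\limsup_{n\to\infty}\Big|\E\min\{L_n(\hat S_n),M\}-r_n(\delta)-\risk(\delta,\xi)\Big|=0 .
\end{equation}
Here $r_n(\delta)$ is a bounded sequence that does not depend on the rule. If $\xi$ is given by a map $s$ that is locally constant off a null set, then \eqref{transfer} holds for any $\hat S_n$ equal to $s(D_n)$ with probability tending to one.
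\end{proposition}

When $\rho$ and $\sigma^2$ are known, $D_n$ is sufficient and exactly normal. Then \eqref{risk}, with the finite-sample $Q$ and $K$, is the exact risk of an arbitrary selector. The same limit experiment also arises for the FIC in general smooth parametric models \citep{hc03,ch08}, so our theorems apply there too.

\subsection{Examples of selection rules}
For $\lambda>0$, consider the rules that minimize
\begin{align}
\text{AIC}_\lambda(S)&=\|D-G_SD\|_{Q^{-1}}^2+\lambda|S|,\label{aic}\\
\text{sAFIC}_\lambda(S)&=\|D-G_SD\|_K^2+\lambda\Tr(G_SQG_S^\top K),\label{safic}
\end{align}
with ties broken in any measurable way. The usual AIC corresponds to $\lambda=2$. In \eqref{safic}, $\lambda=1$ gives the criterion of \citet{pkm}. The choice $\lambda=2$ gives, up to an additive constant, the unbiased risk estimate of Claeskens and Hjort.

\section{One rule for all foci}\label{sec3}

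A general-purpose rule selects a submodel once, and that submodel is then used at every covariate level. Our first theorem determines when this is admissible.

\begin{theorem}\label{Th:1}
Let $p\ge5$ and let $Q$ be any positive definite matrix. Every selection rule $\xi$ satisfies exactly one of the following.
\begin{enumerate}
\item There is a submodel $S$ with $\xi_S=1$ almost everywhere. In this case $\xi$ is admissible for $K=xx^\top$ for every $x\neq0$.
\item There is a non-empty open cone of covariate levels $x$ such that $\xi$ is beaten for $K=xx^\top$ for each $x$ in the cone.
\end{enumerate}
\end{theorem}

Only measurability of the rule is assumed. The theorem therefore covers information criteria, stepwise searches, multiple testing and the lasso followed by refitting, as well as any rule yet to be proposed. The better rule depends on $x$ and $Q$ but not on $\delta$.

The reason is geometric. An admissible rule must, in a limiting sense, pick the submodel whose estimate is nearest to a posterior mean, and posterior means are smooth. Where the rule switches between two different fits, we can choose a focus that places the estimate of a third submodel strictly between them, and a smooth function cannot skip that value. Switches at which the two fits coincide are excluded by a similar argument applied to slopes.

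\section{A given region: the AIC and the sAFIC}\label{sec4}

\subsection{The dichotomy}
We now fix the weights. There is no restriction on $p$ or on the rank of $K$.

\begin{theorem}\label{Th:2}
Let $Q$ be positive definite and $K$ positive semidefinite.
\begin{enumerate}
\item If $QK$ is diagonal, every selection rule is admissible.
\item If $QK$ is not diagonal, then for every $\lambda>0$ both $\mathrm{AIC}_\lambda$ and $\mathrm{sAFIC}_\lambda$ are beaten.
\end{enumerate}
In particular, all selection rules are admissible if and only if $QK$ is diagonal.
\end{theorem}

For $K$ proportional to $Q^{-1}$, the first statement is the known-variance form of the theorem of \citet{kemp}, and its extension to diagonal $QK$ is immediate. Our contribution is the second statement.

\subsection{Consequences for the choice of weights}
\begin{enumerate}
\item \textbf{Uniform weights over the whole map.} Here $QK=\sigma^2I_p$, so no rule improves on another.
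\item \textbf{A single hotspot.} For $x\ne0$, the matrix $Qxx^\top$ is diagonal only if $x$ has one non-zero entry and the corresponding covariate is orthogonal to all the others. At every other covariate level the AIC is beaten.
\item \textbf{Cluster or kernel weights.} Suppose that the covariates cannot be split into two mutually orthogonal groups. Then $QK$ is diagonal only if $K$ is a multiple of $Q^{-1}$. The AIC is thus beaten as soon as the second moments of the covariates in the region are not proportional to those over the whole map.
\end{enumerate}

\begin{remark}\label{Rem:1}
Admissible focused rules exist. For $0<c<1$, minimizing $\|G_SD-cD\|_K$ over $S$ is Bayes for the prior $N_p\{0,cQ/(1-c)\}$, and hence admissible. Choosing the submodel nearest to a posterior mean is an idea that goes back to \citet{lindley}.
\end{remark}

\section{The size of the improvement}\label{sec5}

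\subsection{An unbounded gain}
Theorems \ref{Th:1} and \ref{Th:2} are existence results. In a standard case we can write down a better rule and measure its gain.

\begin{theorem}\label{Th:3}
Fix $\lambda>0$. Let $Q$ be diagonal and $K=xx^\top$ with $x_j^2Q_{jj}=1/p$ for all $j$, so that the wide model has risk one. There are positive constants $c,C,p_0$, depending only on $\lambda$, such that for $p\ge p_0$ the rule $\xi^*$ of Section \ref{algorithm} satisfies
\[
\risk(\delta,\xi^*)<\risk(\delta,\mathrm{AIC}_\lambda)\quad\text{for every }\delta\in\R^p,
\]
and
\[
\sup_\delta\risk(\delta,\xi^*)\le C\log p,\qquad \sup_\delta\risk(\delta,\mathrm{AIC}_\lambda)\ge cp .
\]
\end{theorem}

It is easy to cap the risk of the AIC by reverting to the wide model when the two estimates are far apart. The difficulty is to do so without raising the risk at any $\delta$. The rule below pays for the cap by making small changes near the jumps of the AIC estimate.

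\subsection{The algorithm}\label{algorithm}
Put $y_j=\operatorname{sign}(x_j)D_j/Q_{jj}^{1/2}$ and $a=p^{-1/2}(1,\dots,1)^\top$. Let
\[
\tau=\lambda^{1/2},\qquad J=\tau p^{-1/2},\qquad \eta=p^{-3},\qquad L=C_0(\log p)^{1/2},
\]
where $C_0\ge9$ is a large constant depending only on $\lambda$. Submodel $S$ gives the estimate $p^{-1/2}\sum_{j\in S}y_j$, and $\mathrm{AIC}_\lambda$ selects $\{j:|y_j|>\tau\}$.

\begin{enumerate}
\item Write $y=z+ta$ with $z\perp a$, so that $t$ is the wide estimate. Keep $z$ fixed and regard all quantities as functions of $t$. Let $d(t)$ be $t$ minus the AIC estimate.
\item A \emph{jump time} is a value of $t$ at which some $|y_j|$ equals $\tau$. Call a jump time $t_*$ \emph{good} if no other coordinate has a jump time within $2\eta$ of it, and if at $t_*$ there are indices $k,l$ with $y_k$ and $-y_l$ in $(\tau/4,3\tau/4)$. Take the smallest such indices. At a good time the AIC passes from a model $S^-$ to a model $S^+$, and its estimate rises from some $\mu^-$ to $\mu^-+J$. Put $\bar\mu=\mu^-+J/4+y_k(t_*)/(2p^{1/2})$.
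\item Near a good time, consider the following replacements, where $s=t-t_*$.
\begin{center}
\begin{tabular}{llc}
\toprule
Range & Replacement & $\alpha$\\
\midrule
$-\eta/40<s<-\eta/80$ & $S^-\to S^-\cup\{k\}$ & $1$\\
$\eta/80<s<\eta/40$ & $S^+\to S^-\cup\{k\}$ & $1$\\
$\eta/2<s<\eta$ & $S^+\to S^+\cup\{k\}$ & $1/800$\\
$-\eta<s<-\eta/2$ & $S^-\to S^-\cup\{l\}$ & $1/800$\\
\bottomrule
\end{tabular}
\end{center}
Let $\Delta$ be the resulting change in the estimate and $\phi$ the standard normal density. Make the replacement with probability
\begin{equation}\label{prob}
\frac{\alpha J\,\phi(t_*-\bar\mu)}{10\,|\Delta|\,\phi(t-\bar\mu)} .
\end{equation}
\item If $t$ is not within $\eta$ of a good time, select the wide model in two cases: when $d(t)>L$ and $[t-L/2,t-L/4]$ contains a good time, and when $d(t)<-L$ and $[t+L/4,t+L/2]$ contains one.
\item In all remaining cases keep the AIC choice.
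\end{enumerate}

\section{Concluding remarks and open questions}\label{sec6}

The principle behind the FIC has a decision-theoretic justification: with five or more covariates, no data-driven choice of submodel is admissible for all foci. Minimizing an estimated risk is, however, not an admissible way to follow that principle unless $QK$ is diagonal. Rules of the kind in Remark \ref{Rem:1} are an admissible alternative.

Some limits should be kept in mind. Theorem \ref{Th:1} fails for $p=1$, and we have not settled $p=2,3,4$. Theorem \ref{Th:2} does not cover versions of the FIC that truncate the estimated squared bias at zero. The size of the gain is known only in the setting of Theorem \ref{Th:3}, whose constants were chosen for the proof and not for practical use. For unknown $\rho$ and $\sigma^2$, all statements concern the limit $n\to\infty$ with $p$ fixed. Finding a simple admissible rule that beats the AIC for a general design remains open.

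\begin{thebibliography}{99}
\bibitem[Blyth(1951)]{blyth} Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22, 22--42.
\bibitem[Brown(1971)]{brown} Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.
\bibitem[Claeskens and Hjort(2003)]{ch03} Claeskens, G. and Hjort, N. L. (2003). The focused information criterion. \emph{J. Amer. Statist. Assoc.} 98, 900--916.
\bibitem[Claeskens and Hjort(2008)]{ch08} Claeskens, G. and Hjort, N. L. (2008). Minimizing average risk in regression models. \emph{Econometric Theory} 24, 493--527.
\bibitem[Claeskens and Hjort(2026)]{ch26} Claeskens, G. and Hjort, N. L. (2026). Focused information criteria. arXiv:2608.01082.
\bibitem[Cohen and Sackrowitz(2005)]{cs} Cohen, A. and Sackrowitz, H. B. (2005). Characterization of Bayes procedures for multiple endpoint problems and inadmissibility of the step-up procedure. \emph{Ann. Statist.} 33, 145--158.
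\bibitem[Farrell(1968)]{farrell} Farrell, R. H. (1968). On a necessary and sufficient condition for admissibility of estimators when strictly convex loss is used. \emph{Ann. Math. Statist.} 39, 23--28.
\bibitem[Hjort and Claeskens(2003)]{hc03} Hjort, N. L. and Claeskens, G. (2003). Frequentist model average estimators. \emph{J. Amer. Statist. Assoc.} 98, 879--899.
\bibitem[Karlin and Rubin(1956)]{kr} Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. \emph{Ann. Math. Statist.} 27, 272--299.
\bibitem[Kempthorne(1984)]{kemp} Kempthorne, P. J. (1984). Admissible variable-selection procedures when fitting regression models by least squares for prediction. \emph{Biometrika} 71, 593--597.
\bibitem[Lee(2004)]{lee} Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. \emph{Econometrica} 72, 1899--1925.
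\bibitem[Leeb and P\"otscher(2008)]{lp} Leeb, H. and P\"otscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{J. Econometrics} 142, 201--211.
\bibitem[Lindley(1968)]{lindley} Lindley, D. V. (1968). The choice of variables in multiple regression. \emph{J. Roy. Statist. Soc. B} 30, 31--66.
\bibitem[Matthes and Truax(1967)]{mt} Matthes, T. K. and Truax, D. R. (1967). Tests of composite hypotheses for the multivariate exponential family. \emph{Ann. Math. Statist.} 38, 681--697.
\bibitem[Pandhare et al.(2025)]{pkm} Pandhare, S., Kappara, D. and Mukhopadhyay, S. (2025). Variable selection in spatial lag models using the focussed information criterion. arXiv:2510.26177.
\bibitem[Sacks(1963)]{sacks} Sacks, J. (1963). Generalized Bayes solutions in estimation problems. \emph{Ann. Math. Statist.} 34, 751--768.
\bibitem[Sclove et al.(1972)]{smr} Sclove, S. L., Morris, C. and Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. \emph{Ann. Math. Statist.} 43, 1481--1490.
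\bibitem[Stein(1955)]{stein} Stein, C. (1955). A necessary and sufficient condition for admissibility. \emph{Ann. Math. Statist.} 26, 518--522.
\bibitem[Stone(1981)]{stone} Stone, C. J. (1981). Admissible selection of an accurate and parsimonious normal linear regression model. \emph{Ann. Statist.} 9, 475--485.
\bibitem[Yang(2005)]{yang} Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. \emph{Biometrika} 92, 937--950.
\end{thebibliography}

\appendix
\section{Appendix: Assumptions}\label{App:A}
These assumptions are used only in Proposition \ref{Pr:1}. The quantities $p$, $\rho$ and $\sigma^2$ are fixed.

\begin{assumption}\label{A1}
The design $X$ and the weights $\Psi=\operatorname{diag}(\psi_i)$ are non-random. The limits $Q^{-1}$ and $K$ exist, and $Q^{-1}$ is positive definite.
\end{assumption}
\begin{assumption}\label{A2}
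The matrix $\Gamma=W(I_n-\rho W)^{-1}$ exists and has bounded spectral norm.
\end{assumption}
\begin{assumption}\label{A3}
When $\beta=0$, every submodel satisfies $n^{1/2}(\hat\rho_S-\rho)=Z_n+o_P(1)$, where $Z_n=n^{-1/2}(\epsilon^\top C_n\epsilon-\sigma^2\Tr C_n)$. The matrices $C_n$ are non-random, have bounded spectral norm and do not depend on $S$.
\end{assumption}
Assumption \ref{A3} is the usual first-order expansion of the maximum likelihood estimator in the root-$n$ case; see \citet{lee} for conditions on $W$. The leading term is common to all submodels because, at $\beta=0$, the scores for $\rho$ and $\sigma^2$ are quadratic in $\epsilon$ and so uncorrelated with the score for $\beta$.

\section{Appendix: Proofs}\label{App:B}

\subsection{Proof of Proposition \ref{Pr:1}}
Since $\|X\beta\|$ is bounded, the laws under $\beta=n^{-1/2}\delta$ and $\beta=0$ are contiguous. Also, replacing $\epsilon$ by $X\beta+\epsilon$ changes $Z_n$ by $o_P(1)$. Hence the expansion in Assumption \ref{A3} holds for every $\delta$.

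Let $D_n^0=n^{1/2}(X^\top X)^{-1}X^\top(X\beta+\epsilon)$, which is normal with mean $\delta$ and covariance tending to $Q$. We have $WY=\Gamma(X\beta+\epsilon)$, so $n^{-1/2}X^\top WY=O_P(1)$ and $\|\Psi^{1/2}WY\|$ has bounded moments of all orders. As $\hat\beta_S$ is the least squares fit to $Y-\hat\rho_SWY$, it follows that $n^{1/2}\hat\beta_S=G_SD_n^0+o_P(1)$ and
\[
L_n(S)=\big\|\Psi^{1/2}\{Z_nWY+X(G_SD_n^0-\delta)\}\big\|^2+o_P(1).
\]
The leading term is uniformly integrable. Expand the square and put $r_n(\delta)=\E Z_n^2\|\Psi^{1/2}WY\|^2$.

The cross term is $2Z_n(X^\top\Psi WY)^\top(G_SD_n^0-\delta)$. The pair $(X^\top\Psi WY,D_n^0)$ depends only on the projection of $\epsilon$ on a subspace of dimension at most $2p$. Removing that projection from $\epsilon$ changes $Z_n$ by $O(n^{-1/2})$ in $L^2$ and makes it independent of the pair. So the cross term has expectation $o(1)$, uniformly over all choices $S=s(D_n^0)$. The last term has expectation $\risk(\delta,s)+o(1)$, also uniformly in $s$. If $s$ is locally constant off a null set, then $s(D_n)=s(D_n^0)$ with probability tending to one. This proves the second assertion.

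For general $\xi$, divide $[-k,k]^p$ into cubes of side $1/k$ and cut each cube into slabs with volumes proportional to the averages of the $\xi_S$ over it. Select $F$ outside $[-k,k]^p$. The resulting non-randomized rules $s^{(k)}$ converge weak$^*$ to $\xi$, so their risks converge for every $\delta$. Let $k_n\to\infty$ so slowly that $s^{(k_n)}(D_n)=s^{(k_n)}(D_n^0)$ with probability tending to one under $\beta=0$. Contiguity extends this to every $\delta$. Take $s_n=s^{(k_n)}$. \qed

\subsection{Canonical form and three lemmas}
Put $y=Q^{-1/2}D\sim N_p(\theta,I_p)$ and $A=Q^{1/2}KQ^{1/2}$. Let $b_1,\dots,b_p$ be the columns of $Q^{-1/2}$, let $V_S=\operatorname{span}\{b_j:j\in S\}$, and let $P_S$ be the orthogonal projection on $V_S$. Then $G_S=Q^{1/2}P_SQ^{-1/2}$ and the loss is $\|P_Sy-\theta\|_A^2$. The criteria \eqref{aic} and \eqref{safic} become the score
\begin{equation}\label{score}
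\|y-P_Sy\|_B^2+\lambda\Tr(BP_S),\qquad B=I\ \text{ or }\ B=A .
\end{equation}
The matrix $QK$ is diagonal if and only if every $b_j$ is an eigenvector of $A$. We say that $S$ is \emph{used} at $y$ if it is selected there with positive probability. A \emph{cumulant function} is a finite sum of the form $\kappa(y)=\log\sum_ic_i\exp(\theta_i^\top y)$ with $c_i>0$. Such functions are convex, and the class is closed under affine substitutions.

\begin{lemma}\label{L1}
If $\xi$ is not beaten, there are cumulant functions $\kappa_m$ such that, for almost every $y$, every $S$ used at $y$ and every $T$,
\begin{equation}\label{key}
\limsup_{m\to\infty}\ (P_Ty-P_Sy)^\top A\Big\{\nabla\kappa_m(y)-\tfrac12(P_Ty+P_Sy)\Big\}\le0 .
\end{equation}
\end{lemma}

\begin{proof}
This is the Stein--Farrell argument. The rules form a convex, weak$^*$ compact set. The difference $\Delta(\theta,\xi')=\risk(\theta,\xi')-\risk(\theta,\xi)$ is continuous in $\theta$, and is affine and weak$^*$ continuous in $\xi'$.

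There is a point $\theta_0$ such that no rule has $\Delta\le0$ everywhere and $\Delta<0$ at $\theta_0$. Otherwise countably many rules with $\Delta\le0$ would have their open sets $\{\Delta<0\}$ cover $\R^p$, and a mixture of them would beat $\xi$.

Fix $\varepsilon>0$. By compactness there are $\theta_1,\dots,\theta_r$ such that no rule satisfies both $\Delta(\theta_0,\xi')\le-\varepsilon$ and $\Delta(\theta_i,\xi')\le0$ for $1\le i\le r$. Strict separation from the negative orthant gives $c_i\ge0$ with $c_0\varepsilon+\sum_{i=0}^rc_i\Delta(\theta_i,\xi')>0$ for all $\xi'$. Taking $\xi'=\xi$ shows that $c_0>0$, and we scale to $c_0=1$.

The posterior mean for the prior with masses $c_i$ is $\nabla\kappa$, where $\kappa(y)=\log\sum_ic_i\exp(\theta_i^\top y-\|\theta_i\|^2/2)$. Take $\xi'$ to be the Bayes selection rule. The marginal density is at least the $N_p(\theta_0,I_p)$ density, so
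\[
\E_{\theta_0}\Big[\sum_S\xi_S\|P_Sy-\nabla\kappa\|_A^2-\min_T\|P_Ty-\nabla\kappa\|_A^2\Big]<\varepsilon .
\]
With $\varepsilon=2^{-m}$ the non-negative integrand tends to zero almost everywhere, which gives \eqref{key}.
\end{proof}

\begin{lemma}\label{L2}
A sequence of cumulant functions that is locally bounded on an open set has a subsequence converging there, locally uniformly and with all derivatives, to a real analytic function. In one dimension, if $|\kappa'|\le C$ on an interval, then $\kappa''$ and $\kappa'''$ are bounded on its middle half in terms of $C$ and the length of the interval only.
\end{lemma}

\begin{proof}
The function $Z=e^\kappa$ is entire and $|Z(u+iv)|\le Z(u)$. Apply Montel's theorem for the first statement. For the second, normalize $\kappa$ to vanish at the midpoint and apply Cauchy's estimates.
\end{proof}

\begin{lemma}\label{L3}
Let $\mu_S(t)$ be affine functions on an interval, and let $h_m$ be the derivative of a cumulant function plus an affine function not depending on $m$. Suppose that, for almost every $t$, every $S$ used at $t$ and every $T$,
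\begin{equation}\label{line}
\limsup_{m\to\infty}\ (\mu_T-\mu_S)\big\{h_m-\tfrac12(\mu_T+\mu_S)\big\}\le0 .
\end{equation}
Let $t_0<t_1$. Suppose that a used value $\mu_S$ exceeds $\min_T\mu_T$ on a set of positive measure to the left of $t_0$, and is below $\max_T\mu_T$ on a set of positive measure to the right of $t_1$. Then a subsequence of $h_m$ converges on $(t_0,t_1)$ to an analytic function $h$, and almost everywhere on this interval each used value is nearest to $h$ among the $\mu_T$.
\end{lemma}

\begin{proof}
By \eqref{line}, $h_m$ is bounded below at a point to the left of $t_0$ and bounded above at a point to the right of $t_1$. By convexity it is bounded in between. Apply Lemma \ref{L2} and pass to the limit in \eqref{line}.
\end{proof}

\subsection{Proof of Theorem \ref{Th:1}}
Up to scale $A=aa^\top$, with $a$ the unit vector along $Q^{1/2}x$. Write $\mu_S(y)=a^\top P_Sy$. Along a line in direction $a$, this function has slope $v_S=\|P_Sa\|^2$.

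Suppose first that $\xi_S=1$ almost everywhere, and restrict $\theta$ to the span of $P_Sa$. If $P_Sa\ne0$, then $\mu_S(y)$ is the usual sufficient estimator of a one-dimensional normal mean, which is admissible \citep{blyth}. If $P_Sa=0$, it has risk zero. In either case, by strict convexity of the loss, any estimator with no larger risk equals $\mu_S(y)$ almost surely. So $\xi$ is admissible.

Call $a$ \emph{regular} if $\xi$ is not beaten for $aa^\top$. It remains to show that if the regular directions are dense, then $\xi_S=1$ almost everywhere for some $S$. For regular $a$, Lemma \ref{L1} and Fubini's theorem give \eqref{line} on almost every line in direction $a$, with $h_m=a^\top\nabla\kappa_m$ non-decreasing along the line.

\medskip\noindent\emph{Step 1: the rule cannot skip a value.}
For each $S$ and $j$ there is a unit vector $e_{S,j}$ with $P_{S\triangle\{j\}}-P_S=\pm e_{S,j}e_{S,j}^\top$. Those with $j\in S$ form a basis of $V_S$, and the others form a basis of $V_S^\perp$. Say that $a$ \emph{separates} $(S,T)$ at $y_0$ if there are submodels $S',M,T'$ with
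\begin{equation}\label{five}
\mu_{S'}<\mu_S<\mu_M<\mu_T<\mu_{T'}\qquad\text{at }y_0 .
\end{equation}
This is an open condition on $(a,y_0)$. It can be met whenever $P_Sy_0\ne P_Ty_0$ and at least four of the numbers $e_{S,j}^\top y_0$ are non-zero. Indeed, three of the vectors $P_{S\triangle\{j\}}y_0-P_Sy_0$, together with $P_Ty_0-P_Sy_0$, are then linearly independent, and we may prescribe their inner products with $a$ up to a common positive factor.

Let $a$ be regular and separate $(S,T)$ at $y_0$. Take a cylinder about $y_0$ with axis $a$ on which \eqref{five} holds. It is impossible that every axial segment of the cylinder splits into two intervals, with $S$ used almost everywhere on one and $T$ on the other. For Lemma \ref{L3} would give, on almost every segment, a function $h$ continuous at the switch and satisfying there both $h\le(\mu_S+\mu_M)/2$ and $h\ge(\mu_M+\mu_T)/2$.

\medskip\noindent\emph{Step 2: the rule is constant on chambers.}
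Let $\mathcal H$ be a finite union of hyperplanes containing the kernels of all $P_S-P_T$ with $S\ne T$. Let $\mathcal U(y)$ be the set of submodels that are used on a set of positive measure in every neighbourhood of $y$. The set $N=\{y:|\mathcal U(y)|\ge2\}$ is closed. Off $N$, the set $\mathcal U$ is a locally constant singleton, and the rule selects its element almost everywhere. We claim that $N\subseteq\mathcal H$.

If not, choose $y_0\in N\setminus\mathcal H$ with $|\mathcal U(y_0)|$ minimal. Near $y_0$ we have $\mathcal U(y)\subseteq\mathcal U(y_0)$, with equality on $N$. Fix distinct $S,T\in\mathcal U(y_0)$. All $e_{S,j}^\top y_0$ are non-zero, so a separating direction exists. Choose an open cone $\mathcal C$ and a small ball $O$ about $y_0$ such that, for all unit $a\in\mathcal C$, \eqref{five} holds throughout $O$ and
\begin{equation}\label{gap}
\sup_O(\mu_S+\mu_M)<\inf_O(\mu_M+\mu_T).
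\end{equation}

No two points $y,y'\in N\cap O$ can satisfy $y'-y\in\mathcal C$. To see this, let $E_T$ be the set where $T$ is used in a tiny ball about $y$, and $E_S$ the set where $S$ is used in a tiny ball about $y'$. Both have positive measure. The volume of $E_T\cap(E_S-v)$ is continuous in $v$ and has positive integral. It is therefore positive for some $v\in\mathcal C$ whose direction $a$ is regular. So there is $y_1\in E_T$ with $y_1+v\in E_S$ such that \eqref{key} holds at both points. Comparison with $M$ gives
\[
\liminf_m h_m(y_1)\ge\tfrac12(\mu_M+\mu_T)(y_1),\qquad
\limsup_m h_m(y_1+v)\le\tfrac12(\mu_S+\mu_M)(y_1+v).
\]
By \eqref{gap}, this contradicts the monotonicity of $h_m$.

Now take a thin cylinder in $O$, centred at $y_0$, with a regular axis $a\in\mathcal C$. Its end caps lie in $y_0\pm\mathcal C$ and so avoid $N$. Each cap is connected and thus carries a single submodel. Each axial segment meets $N$ at most once, so almost everywhere the rule uses the submodel of one cap up to that point and the submodel of the other cap after it. Since $S,T\in\mathcal U(y_0)$, these two submodels are $S$ and $T$. This contradicts Step 1 and proves the claim.

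\medskip\noindent\emph{Step 3: adjacent chambers agree.}
Suppose that two chambers of $\R^p\setminus\mathcal H$ share a wall and carry submodels $S\ne T$. Consider points $y_0$ of this wall that lie on only one hyperplane of $\mathcal H$. At most one of the numbers $e_{S,j}^\top y_0$ vanishes, and $p-1\ge4$. If $P_Sy_0\ne P_Ty_0$ at such a point, a regular separating direction transversal to the wall contradicts Step 1.

Hence $P_T-P_S$ has rank one. Its trace is an integer, so its non-zero eigenvalue is $\pm1$. Thus $T=S\triangle\{j\}$ for some $j$, and the wall lies in $e_{S,j}^\perp$. Two of the other indices, say $i$ and $k$, are both inside or both outside $S$. After interchanging $S$ and $T$ if necessary, $i,j,k$ are all inside or all outside $S$. Put $U=S\triangle\{i,k\}$ and let $P$ be the projection on the span of $e_{S,i}$ and $e_{S,k}$. Then, with the same sign,
\[
P_T-P_S=\pm e_{S,j}e_{S,j}^\top,\qquad P_U-P_S=\pm P .
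\]
As $p\ge5$, two further indices $l,l'$ remain. Since the $e_{S,\cdot}$ form a basis, there is a unit vector $a$ with
\[
a^\top Py_0=0,\qquad 0<\|Pa\|<|a^\top e_{S,j}|,\qquad \mu_{S\triangle\{l\}}(y_0)<\mu_S(y_0)<\mu_{S\triangle\{l'\}}(y_0).
\]
So $\mu_S,\mu_U,\mu_T$ agree at $y_0$, their common value is neither smallest nor largest, and $v_U$ lies strictly between $v_S$ and $v_T$.

The hyperplane $\{a^\top Py=0\}$ is transversal to $a$ and meets the chamber of $S$ arbitrarily near $y_0$. We can therefore choose regular $a_r\to a$ and points $y_r\to y_0$ in that chamber such that $a_r^\top Py_r=0$ and \eqref{line} holds on the line $y_r+ta_r$. Lemma \ref{L3} gives functions $h^{(r)}$ on a fixed interval about $t=0$. They are uniformly bounded, because \eqref{line} confines them between the smallest and largest of the submodel values. By Lemma \ref{L2}, a subsequence converges in $C^1$ near $0$ to a function $h$.

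On the $r$th line, $\mu_U-\mu_S$ changes sign at $t=0$ while $S$ is nearest to $h^{(r)}$ on both sides. This forces $h^{(r)}(0)=a_r^\top P_Sy_r$. Hence $h(0)$ is the common value of $\mu_S,\mu_U,\mu_T$ at $y_0$. On the limiting line $y_0+ta$, the value $\mu_S$ is at least as near to $h$ as $\mu_U$ on one side of $0$, and $\mu_T$ is at least as near as $\mu_U$ on the other. Dividing by $|t|$ and letting $t\to0$ gives
\[
|h'(0)-v_S|\le|h'(0)-v_U|,\qquad |h'(0)-v_T|\le|h'(0)-v_U| .
\]
This is impossible, since $v_U$ is strictly between $v_S$ and $v_T$. All chambers therefore carry the same submodel. \qed

\subsection{Proof of Theorem \ref{Th:2}}
If $QK$ is diagonal, every $V_S$ is invariant under $A$, so $A$ commutes with every $P_S$. Under the prior $\theta\sim N_p(0,I_p)$ the posterior mean is $y/2$, and $\|P_Sy-y/2\|_A^2=\|y\|_A^2/4$ for all $S$. All rules thus have the same finite Bayes risk. Since risks are continuous, none dominates another. This proves the first statement.

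For the second, suppose that $QK$ is not diagonal and that the rule minimizing \eqref{score} is not beaten. Then \eqref{key} holds, and we derive a contradiction.

\medskip\noindent\emph{Step 1: reduction to two covariates.}
Let $z_j$ be a unit vector orthogonal to $V_{F\setminus\{j\}}$. Suppose that for every pair $i\ne j$, both $z_i$ and $z_j$ were eigenvectors of the compression of $A$ to their span. Then $z_j^\top Az_i=(z_i^\top Az_i)\,z_j^\top z_i$ for all $i,j$. Every $z_i$, and hence every $b_j$, would be an eigenvector of $A$, contrary to assumption. We may therefore assume that $z_1,z_2$ are not both eigenvectors of the compression $A_E$ of $A$ to $E=\operatorname{span}(z_1,z_2)$.

Put $S_0=\{3,\dots,p\}$, so that $E=V_{S_0}^\perp$, and let $u$ be the projection of $y$ on $E$. For $S\supseteq S_0$ we have $y-P_Sy=u-P_Su$. Up to a common constant, the scores of these four submodels are \eqref{score} computed in the plane $E$.

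If $B(I-P_S)$ vanishes on $V_{S_0}$, then $BP_S=BP_{S\cup S_0}$. In that case $S$ has the same score and loss as $S\cup S_0$, and we identify the two. Choose $v\in V_{S_0}$ with $B(I-P_S)v\ne0$ for all the other $S$. On a ball of any fixed radius about a sufficiently large multiple of $v$, only the four submodels containing $S_0$ are selected. All uses of the rule below take place within such a ball.

Slice $\R^p$ by the translates of $AE$. Since $A$ is positive semidefinite, $y\mapsto u$ maps each slice bijectively onto a translate of the range of $A_E$. For $\zeta\in E$, moving $u$ by $A_E\zeta$ moves $y$ by $A\zeta$. On a slice define
\[
g_m(u)=\kappa_m(y(u)),\qquad f_m(u)=g_m(u)-\tfrac12\|y(u)\|^2+\tfrac12\|u\|^2 .
\]
Thus $g_m$ is a cumulant function and $f_m-g_m$ is a fixed quadratic. On almost every slice, \eqref{key} states that, for almost every $u$ with $S$ used,
\begin{equation}\label{plane}
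\limsup_{m\to\infty}\ (P_Tu-P_Su)^\top A_E\Big\{\nabla f_m(u)-\tfrac12(P_Tu+P_Su)\Big\}\le0 ,
\end{equation}
where the gradient is taken within the range of $A_E$.

From now on we work in $E$ and drop the subscript. The submodels are $\emptyset,\{1\},\{2\}$ and $F=\{1,2\}$. We reuse $b_i$ for a unit vector spanning the range of $P_i=P_{\{i\}}$, and let $e_i$ be a unit vector orthogonal to it. The vectors $b_1,b_2$ are not both eigenvectors of $A$. The rule maximizes $q_S(u)-\lambda k_S$, where
\[
q_S(u)=\|u\|_B^2-\|u-P_Su\|_B^2,\qquad k_S=\Tr(BP_S).
\]
At $w_i=\lambda^{1/2}b_i$ we have $q_i=\lambda k_i$ and $\nabla q_i=2Bw_i$.

\medskip\noindent\emph{Step 2: $A$ has rank one.}
Scale so that $A=aa^\top$ with $\|a\|=1$, and put $\mu_S=a^\top P_Su$ and $v_S=\|P_Sa\|^2$. The slices are lines in direction $a$, and \eqref{plane} is \eqref{line}. At least one of $v_1,v_2$ lies in $(0,1)$. Label so that $v_1$ is the smallest such value, and take $a^\top b_1>0$.

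At $w_1$ the submodels $\emptyset$ and $\{1\}$ tie, and $F$ is strictly worse. So is $\{2\}$, because $q_2(w_1)=\lambda k_1-\|w_1-P_2w_1\|_B^2<\lambda k_2$. The only exception is when $B=A$ and $v_2=0$, and then $\{2\}$ can be identified with $\emptyset$. Near $w_1$ the rule therefore switches from $\emptyset$ to $\{1\}$ across the curve $q_1=\lambda k_1$.

This curve is transversal to $b_1$, and $a^\top\nabla q_1>0$ near $w_1$. The difference $\mu_F-\mu_1=(a^\top e_1)(e_1^\top u)$ takes both signs along it. Hence an open set of lines crosses the curve near $w_1$ at points where
\begin{equation}\label{between}
0=\mu_\emptyset<\mu_F<\mu_1 .
\end{equation}
Take one on which \eqref{line} holds, with the crossing at $t=0$.

On this line the selected value is piecewise affine, and we claim that it jumps whenever its affine piece changes. Suppose instead that the rule passes from $S$ to $T$ at a point where $\mu_S=\mu_T$, with $v_S\ne v_T$. For $B=A$ the scores are $(\mu_F-\mu_S)^2+\lambda v_S$, so they cannot be equal there. For $B=I$ the difference of the scores is a non-zero quadratic with derivative $2(\mu_T-\mu_S)$, so it has a double zero and cannot change sign. This proves the claim.

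For $|t|$ beyond a fixed bound, only submodels with slope $v_S=1$ are selected, because the other scores grow quadratically. Next to $t=0$ the slopes are $0$ and $v_1<1$. So the selected value has a jump on each side of $0$. As $\min_T\mu_T$ and $\max_T\mu_T$ are continuous, the hypotheses of Lemma \ref{L3} hold on an interval about $0$. By \eqref{between}, the resulting function satisfies both $h(0)\le\mu_F/2$ and $h(0)\ge(\mu_F+\mu_1)/2$, a contradiction.

\medskip\noindent\emph{Step 3: $A$ has rank two; the domain of convergence.}
Fix a slice on which \eqref{plane} holds. Near $0$ the rule selects $\emptyset$. Taking $T=\{i\}$ gives $\limsup_m(b_i^\top u)(Ab_i)^\top\nabla g_m(u)<\infty$ almost everywhere near $0$. Since $b_i^\top Ab_i>0$, convexity shows that the derivative of $g_m$ is bounded in $m$ along almost every chord of a small disc in direction $Ab_i$. Take four such chords bounding a parallelogram about $0$, and a fifth crossing its interior. After subtraction of constants, the $g_m$ are bounded on these chords. By convexity they are bounded near $0$, and bounded below on bounded sets.

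Pass to a subsequence converging in $(-\infty,\infty]$ at every rational point. Let $\Omega$ be the interior of the convex hull of the rational points with finite limit. Then $0\in\Omega$, and the $g_m$ are locally bounded on $\Omega$. By Lemma \ref{L2} we may assume that $f_m\to f$ on $\Omega$, with $f$ analytic.

If $u\notin\overline\Omega$, then $g_m(u)\to\infty$. Otherwise a subsequence would be bounded on the convex hull of $u$ and a disc about $0$, which contains rational points outside $\overline\Omega$. For $v\in\Omega$, convexity now gives $(u-v)^\top\nabla g_m(u)\to\infty$. So if \eqref{plane} holds at $u\notin\overline\Omega$ with $S$ selected, every limit point $\nu$ of $\nabla g_m(u)/\|\nabla g_m(u)\|$ satisfies
\begin{equation}\label{normal}
\nu^\top(u-v)\ge0\quad(v\in\Omega),\qquad \nu^\top A(P_Tu-P_Su)\le0\quad\text{for all }T .
\end{equation}
As $u$ tends to a point $z\in\partial\Omega$, the limit points of these vectors $\nu$ are outer unit normals of $\Omega$ at $z$.

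Label so that $k_1\le k_2$, and put
\[
\gamma(u)=\max\{q_1(u)/k_1,\ \|u\|_B^2/k_2\}.
\]
On $\{\gamma<\lambda\}$ the rule selects $\emptyset$, since $q_2\le q_F=\|u\|_B^2$ and $k_2<k_F$. We claim that
\begin{equation}\label{inside}
\{\gamma<\lambda\}\subseteq\Omega .
\end{equation}
If not, let $z$ minimize $\gamma$ outside $\Omega$. Then $0<\gamma(z)<\lambda$ and $z\in\partial\Omega$. By \eqref{normal}, there is an outer normal $\nu$ at $z$ with
\begin{equation}\label{inward}
\nu^\top AP_Tz\le0\qquad\text{for all }T .
\end{equation}
The point $z$ maximizes $\nu^\top u$ on $\{\gamma\le\gamma(z)\}$. By homogeneity, each active constraint has positive derivative along $z$, so the multiplier rule applies. Thus $\nu$ is a positive multiple of $(1-\omega)\nabla q_1(z)/2+\omega Bz$ for some $\omega\in[0,1]$, with $\omega=1$ unless $q_1(z)>0$.

If $B=I$, then $\gamma=\|u\|^2$ and we may take $\omega=1$. Whenever $\omega=1$ we get $\nu^\top Az>0$, contradicting \eqref{inward}. There remains the case $B=A$ with $q_1(z)>0$. In the basis $(b_1,e_1)$, write $z=(s,t)$ and
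$A=\left(\begin{smallmatrix}a_0&a_1\\a_1&a_2\end{smallmatrix}\right)$.
Then $q_1(z)=s(a_0s+2a_1t)>0$, so both $a_0s+a_1t$ and $a_0s+\omega a_1t$ have the sign of $s$. Moreover,
\[
\nu\propto(a_0s+a_1t,\ a_1s+\omega a_2t),\qquad
A\{(1-\omega)P_1z+\omega z\}=(a_0s+\omega a_1t,\ a_1s+\omega a_2t).
\]
These two vectors have positive inner product, again contradicting \eqref{inward}. This proves \eqref{inside}.

\medskip\noindent\emph{Step 4: $A$ has rank two; the Hessian at the origin.}
Let $M=\nabla^2f(0)$. Suppose that $P_T-P_S=ee^\top$, and that $S$ is selected on an open subset of $\Omega$ meeting the line $e^\perp$. On that subset, \eqref{plane} gives
\[
(e^\top u)\;e^\top A\big\{\nabla f(u)-P_Su-\tfrac12(e^\top u)e\big\}\le0 .
\]
Hence $e^\top A\{\nabla f(u)-P_Su\}=0$ on a piece of the line. By analyticity this holds on all of $e^\perp\cap\Omega$, and we may differentiate along the line at $0$.

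With $S=\emptyset$ and $T=\{i\}$ this yields $b_i^\top AMe_i=0$, that is, $MAb_i=n_ib_i$ for some real $n_i$. Write $A_{ij}=b_i^\top Ab_j$ and $c=b_1^\top b_2$. The symmetry of $AMA$ gives
\begin{equation}\label{sym}
(n_1-n_2)A_{12}=0 .
\end{equation}
With $S=\{i\}$ and $T=F$, the same argument, when it applies, yields $b_i^\top MAe_i=b_i^\top Ae_i$. Let $j$ be the other index. Since $e_i$ is proportional to $b_j-cb_i$, this equation reads
\begin{equation}\label{Di}
c\,(n_j-n_i)=A_{12}-cA_{ii}.
\end{equation}
The right-hand side vanishes exactly when $b_i$ is an eigenvector of $A$.

Call $i$ \emph{exposed} if, near $w_i$, the ellipse $\{\|u\|_B^2<\lambda k_i\}$ lies in $\{\gamma<\lambda\}$ and the rule selects $\{i\}$ wherever $q_i>\lambda k_i$. The index $1$ is exposed, because $q_2(w_1)<\lambda k_1\le\lambda k_2$ and $q_F(w_1)<\lambda k_F$. In the same way, $2$ is exposed if $q_1(b_2)<k_1$. For $B=I$ this always holds. For $B=A$ it reads $2cA_{12}-c^2A_{11}<A_{11}$, which holds if $A_{12}=0$ or if $b_1$ is an eigenvector.

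We claim that \emph{if $i$ is exposed, then either \eqref{Di} holds or $b_i$ is an eigenvector of $A$.} By \eqref{inside}, $w_i\in\overline\Omega$. If $w_i\in\Omega$, then for small $\varepsilon>0$ the submodel $\{i\}$ is selected near $(1+\varepsilon)w_i\in\Omega$, and \eqref{Di} follows. If $w_i\in\partial\Omega$, the only outer normal there is along $Bb_i$, since $\Omega$ locally contains the ellipse. For small $\varepsilon>0$, the points $w_i+\varepsilon b_i\pm\varepsilon^2e_i$ lie outside $\overline\Omega$ and in the open region where $\{i\}$ is selected. Apply \eqref{normal} with $T=F$ at nearby points and let $\varepsilon\to0$. This gives $\pm b_i^\top BAe_i\le0$. So $b_i$ is an eigenvector of $BA$, which is $A$ or $A^2$, and hence of $A$. This proves the claim.

Suppose now that $A_{12}\ne0$. Then $n_1=n_2$ by \eqref{sym}, so by the claim every exposed $b_i$ is an eigenvector. Thus $b_1$ is an eigenvector, the index $2$ is exposed, and $b_2$ is an eigenvector. This contradicts Step 1.

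Suppose finally that $A_{12}=0$. Then $c\ne0$, for otherwise both vectors would be eigenvectors. So neither is an eigenvector, and both indices are exposed. Adding \eqref{Di} for $i=1,2$ gives $0=-c(A_{11}+A_{22})$, which is false. \qed

\subsection{Proof of Theorem \ref{Th:3}}
In the coordinates of Section \ref{algorithm}, $y\sim N_p(\theta,I_p)$ and the target is $\mu=a^\top\theta$. The variable $t\sim N(\mu,1)$ is independent of $z$, and
\[
d=p^{-1/2}\sum_jy_j1\{|y_j|\le\tau\},\qquad |d|\le\tau p^{1/2}.
\]
At $\theta=(1,\dots,1)^\top$, the expectation of $d$ is a positive constant times $p^{1/2}$. The squared bias of $\mathrm{AIC}_\lambda$ is then $cp$, which proves the lower bound. In the rest of the proof $p$ is large.

\medskip\noindent\emph{Step 1: the gain at a good time.}
Condition on $z$. The windows of different good times are disjoint. Within a window, each submodel estimate moves by at most $\eta=o(J)$ from its value at $t_*$. So $J/5\le|\Delta|\le J$ in all four rows of the table. Also $|t_*-\bar\mu|\le\tau p^{1/2}+J$, so the ratio of densities in \eqref{prob} is $1+o(1)$, and \eqref{prob} is a probability.

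Let $m$ be the midpoint of the old and new estimates. A replacement changes the loss by $2\Delta(m-\mu)$. In the four rows, in order, the signs of $\Delta$ are $+,-,+,-$, and
\[
m-\bar\mu\le-J/5,\qquad m-\bar\mu\ge J/5,\qquad m-\bar\mu\le2J,\qquad m-\bar\mu\ge-2J .
\]
Put $w=\mu-\bar\mu$. Since $\phi(t-\mu)\phi(t_*-\bar\mu)/\phi(t-\bar\mu)=\phi(t_*-\mu)e^{sw}$, the conditional risk changes by
\[
\frac J5\,\phi(t_*-\mu)\int\alpha\operatorname{sign}(\Delta)(m-\mu)e^{sw}\,ds
\ \le\ \frac J{200}\,\phi(t_*-\mu)\int_{\eta/2}^{\eta}H(u)\,du .
\]
Here we substituted $s=\mp u/40$ in the first two rows and $s=\pm u$ in the last two, and
\[
H(u)=-\frac{2J}5\cosh\frac{uw}{40}+2w\sinh\frac{uw}{40}+\frac1{20}\big\{4J\cosh(uw)-2w\sinh(uw)\big\}.
\]
Now $w\sinh(uw/40)\le w\sinh(uw)/40$ and $1\le\cosh v\le1+v\sinh v$. Therefore
\[
H(u)\le-\frac J5+w\sinh(uw)\Big(\frac1{20}+\frac{Ju}5-\frac1{10}\Big)\le-\frac J5 .
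\]
For every $\mu$, each good time thus lowers the conditional risk by at least
\begin{equation}\label{gain}
\frac{J^2\eta}{2000}\,\phi(t_*-\mu)=\frac{\lambda}{2000\,p^4}\,\phi(t_*-\mu).
\end{equation}

\medskip\noindent\emph{Step 2: the cost of reverting to the wide model.}
With $v=t-\mu$, reverting changes the loss by $d(2v-d)\le v^2$. If $d>L$, the change is positive only when $v>L/2$. In that case let $t_*$ be a good time with $b=t-t_*\in[L/4,L/2]$. Then
\[
v^2\phi(v)=v^2e^{-b(v-b/2)}\phi(t_*-\mu)\le v^2e^{-Lv/8}\phi(t_*-\mu)\le\tfrac14L^2e^{-L^2/16}\phi(t_*-\mu).
\]
The case $d<-L$ is symmetric. Charge this cost to $t_*$. The values of $t$ charged to one good time have measure at most $L/2$, so its total charge is at most $L^3e^{-L^2/16}\phi(t_*-\mu)/8$. As $C_0\ge9$, this is less than half of \eqref{gain}.

The conditional risk is therefore strictly reduced, for every $\mu$, on every line with a good time. It is unchanged on all other lines. Lines with a good time have positive probability under every $\theta$, which proves strict domination.

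\medskip\noindent\emph{Step 3: the maximum risk.}
Let $\mathcal B$ be the event that $|d|>L$ but the algorithm does not revert to the wide model. Off $\mathcal B$, the final estimate is within $L+J$ of $t$. It is always within $\tau p^{1/2}+J$ of $t$. Hence
\[
\risk(\delta,\xi^*)\le2+2(L+J)^2+2(\tau p^{1/2}+J)^2\Pr(\mathcal B),
\]
and it suffices to show that $\Pr(\mathcal B)=O(1/p)$ uniformly in $\theta$.

Let $\pi_j=\Pr(|y_j|\le\tau)$. The event $|d|>L$ requires more than $Lp^{1/2}/\tau$ coordinates in $[-\tau,\tau]$. If $\sum_j\pi_j\le Lp^{1/2}/(2\tau)$, Chernoff's inequality bounds its probability by $\exp\{-Lp^{1/2}/(6\tau)\}$, and we are done.

Assume then that $\sum_j\pi_j>Lp^{1/2}/(2\tau)$. Indices with $|\theta_j|>\tau+(2\log p)^{1/2}$ contribute at most one to this sum. For every other index, the log-density of $y_j$ has derivative $O\{(\log p)^{1/2}\}$ on $[-2\tau,2\tau]$. Also, its density at one of the points $\pm\tau$ is at least $e^{-\tau^2/2}\pi_j/(2\tau)$. We use three estimates.
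\begin{enumerate}
\item The expected number of coordinates in $(\tau/3,2\tau/3)$ is at least $p^{1/2-o(1)}$, and the same holds for $(-2\tau/3,-\tau/3)$. By independence, both intervals are occupied with probability $1-O(1/p)$. Indices $k,l$ as required then exist at all times within $L$ of $t$.
\item Coordinate $j$ has a jump time in $[t-L/2,t-L/4]$ exactly when $y_j\in\pm\tau+p^{-1/2}[L/4,L/2]$. These events are independent, and their probabilities sum to at least $c_1L^2$, where $c_1>0$ depends only on $\lambda$. So none occurs with probability at most $\exp(-c_1L^2)$, which is at most $1/p$ once $c_1C_0^2\ge1$. The same holds for $[t+L/4,t+L/2]$.
\item The variables $y_j$ and $y_j-y_k$ have bounded densities. So the probability that two jump times are within $2\eta$ of each other, or that $t$ is within $\eta$ of a jump time, is $O(p^2\eta p^{-1/2})=O(p^{-3/2})$.
\end{enumerate}
Outside these exceptional events, both intervals contain a good time and $t$ is not within $\eta$ of one. The algorithm then reverts to the wide model whenever $|d|>L$. Hence $\Pr(\mathcal B)=O(1/p)$. \qed

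\end{document}
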